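# The Log-Optimal Gaussian Differentially Private $e$-value: Exact Cost, Uniqueness, and the Role of Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuang, Gang and Yin (2026) showed that Gaussian noise is the best way to make an $e$-value $\mu$-Gaussian differentially private ($\mu$-GDP), provided the noise is multiplicative, symmetric, log-concave, and spends the budget exactly. We remove all four assumptions. At log-sensitivity $\Delta$, every mechanism has a worst-case loss of expected log-growth of at least $L^*$, which equals $\Delta^2/(2\mu^2)$ minus a divergence between two wrapped normal laws. Only one mechanism, built from a theta function, can attain $L^*$. It does so when $\mu\le2$, when $\Delta\ge\mu^4/2$, and for all parameters on lattice inputs. In the remaining cases $L^*$ is sharp up to a universal constant. Gaussian noise is optimal if and only if $\Delta/\mu^2$ is an integer. We also answer their open question on power in the negative, and find the constant term of the best private log-growth for simple hypotheses with bounded log-likelihood ratio.

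## 1 Introduction

An $e$-value is a nonnegative statistic whose null expectation is at most one. Its strength is commonly measured by its expected logarithm under the alternative (Ramdas and Wang, 2025). When it is computed from confidential records, it must be randomized before release, and this costs log-growth. We ask how small the cost can be under Gaussian differential privacy (Dong et al., 2022).

Suppose that changing one record changes $\log E$ by at most $\Delta$. The standard release is $Ee^{-\xi}$ with $\xi\sim\mathcal N(\sigma^2/2,\sigma^2)$ and $\sigma=\Delta/\mu$, at cost $\sigma^2/2$. We compare it with every randomized function of $E$ and, for simple hypotheses, with every private function of the data.

### 1.1 Related Work

Multiplicative noise for $e$-values is due to Csillag and Mesquita (2025). The closest work is Kuang, Gang and Yin (2026), abbreviated KGY. Their Theorem 1 states that a symmetric log-concave $\xi$ whose worst-case trade-off curve is exactly the GDP curve must be Gaussian. Their Theorem 2 optimizes its mean, and their Theorem 3 gives its sharp rejection threshold. Up to translation, this comparison class has a single member. KGY ask whether the Gaussian remains most powerful when the trade-off curve need only lie above the GDP curve.

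Awan and Vadhan (2023) constructed noise distributions that spend a given privacy budget exactly, and Awan and Dong (2022) proved uniqueness of the log-concave one. Awan and Ramasethu (2023) showed that it is stochastically smallest among noises that are at least as private at *every* shift. That requirement is stronger than $\mu$-GDP, which permits the full budget at shifts smaller than $\Delta$. Geng and Viswanath (2012) found optimal additive noise under pure privacy. Wei et al. (2026) studied Gaussian optimality for squared error under $(\epsilon,\delta)$-privacy. Jacobsen et al. (2026) determined the first-order growth rate of $e$-values under pure privacy. We know of no earlier determination of the optimal log-growth cost under GDP.

### 1.2 Our Contributions

1. **The optimal mechanism.** Theorem 1 gives an explicit lower bound over all mechanisms, identifies the only possible optimizer, and proves attainment in the ranges stated above.
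2. **The open question of KGY.** Theorem 2 determines exactly when Gaussian noise is log-optimal, both overall and in their class. It also gives a noise in their class whose calibrated test dominates the calibrated Gaussian test.
3. **A fixed testing problem.** Theorem 3 shows that, for simple hypotheses with bounded log-likelihood ratio, the lower bound persists asymptotically when the mechanism sees the raw data and knows both hypotheses.

### 1.3 Organization

Section 2 sets up the problem, Section 3 states the results, and Section 4 describes what remains open. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Differential Privacy Framework

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Fix $\Delta,\mu>0$, and put $\sigma=\Delta/\mu$ and $g(u)=\Phi(\Phi^{-1}(u)+\mu)$. The function $g$ is continuous, increasing and concave on $[0,1]$. Call random variables $U,U'$ *$\mu$-close* if
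$$\mathbb Ef(U')\le g(\mathbb Ef(U))\quad\text{for every measurable } f \text{ with values in }[0,1].$$
This symmetric relation says that their trade-off function is at least $G_\mu=1-g$. A mechanism is $\mu$-GDP if its outputs are $\mu$-close on any two datasets that differ in one record. We use two results of Dong et al. (2022).

**(F1)** (Corollary 2.13.) $U,U'$ are $\mu$-close if and only if, for every $\epsilon\ge0$ and in both orders,
$$\sup_A\{\mathbb P(U\in A)-e^\epsilon\,\mathbb P(U'\in A)\}\le\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu).$$

**(F2)** (Proposition A.3.) If $Y$ has a log-concave density and distribution function $F$, then for $t>0$ the trade-off function of $Y$ and $Y+t$ is $\alpha\mapsto F(F^{-1}(1-\alpha)-t)$.

### 2.2 Private $e$-values

Let $\mathcal X$, the set of allowed values of $\log E$, be either $\mathbb R$ or a lattice $a+\Delta\mathbb Z$. Lattices arise, for example, from Bernoulli likelihood ratios. A *privatizer on $\mathcal X$* is a randomized map $x\mapsto M(x)\in[0,\infty)$ with two properties.

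**(P)** $M(x)$ and $M(x')$ are $\mu$-close whenever $|x-x'|\le\Delta$.

**(V)** $\mathbb EM(X)\le1$ for every $\mathcal X$-valued input $X$ with $\mathbb Ee^X\le1$.

Thus $M(\log E)$ is a $\mu$-GDP $e$-value whenever $E$ is an $e$-value with $\log E\in\mathcal X$ and log-sensitivity at most $\Delta$. The *loss* of $M$ is
$$R(M)=\sup_{x\in\mathcal X}\{x-\mathbb E\log M(x)\}.$$
It is the largest reduction in expected log-growth over all alternative laws of $E$.

Multiplicative noise is the special case $M_Y(x)=e^{x+Y}/\mathbb Ee^Y$. Its loss is the same at every $x$, namely
$$L(Y)=\log\mathbb Ee^Y-\mathbb EY\le\mathbb E\rho(Y),\qquad \rho(y)=e^y-1-y.$$
The Gaussian mechanism is $M_{\sigma Z}$, with loss $\sigma^2/2$.

## 3 Optimal $\mu$-GDP $e$-values

### 3.1 The Log-Optimal Construction

The Gaussian mechanism divides $e^{\sigma Z}$ by its mean. A shift of $Z$ by $\mu$ leaves $Z\bmod\mu$ unchanged, so we divide by the conditional mean given $Z\bmod\mu$ instead. Conditioning on an invariant in this way follows the idea of Pitman (1939). Let
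$$\theta(z)=\sum_{k\in\mathbb Z}\phi(z+k\mu),\qquad q(z)=\sigma z-\frac{\sigma^2}2+\log\frac{\theta(z)}{\theta(z-\sigma)},$$
so that $e^{q(Z)}=e^{\sigma Z}/\mathbb E[e^{\sigma Z}\mid Z\bmod\mu]$. Define
$$M^*(x)=e^{x+q(Z)},\qquad L^*=-\mathbb Eq(Z)=\frac{\Delta^2}{2\mu^2}-\int_0^\mu\theta(z)\log\frac{\theta(z)}{\theta(z-\sigma)}\,dz.$$
The integral is the Kullback–Leibler divergence between $Z$ and $Z+\sigma$, both reduced modulo $\mu$. It vanishes exactly when $\Delta/\mu^2$ is an integer, as the first Fourier coefficient of $\theta$ shows.

Call $(\Delta,\mu)$ *regular* if $\mu\le2$, or $\Delta\ge\mu^4/2$, or $\Delta/\mu^2$ is an integer.

**Theorem 1.** *Let $\Delta,\mu>0$.*

*(a) Every privatizer on $\mathcal X$ has $R(M)\ge L^*$. If equality holds, then $M(x)$ has the law of $M^*(x)$ for every $x\in\mathcal X$.*

*(b) The map $M^*$ has loss $L^*$, and its trade-off function at distance $\Delta$ is exactly $G_\mu$. It is a privatizer on every lattice $a+\Delta\mathbb Z$, and on $\mathbb R$ when $(\Delta,\mu)$ is regular. In these cases it is the unique optimal privatizer.*

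*(c) There is a universal constant $C$ such that, for all $\Delta$ and $\mu$, an explicit multiplicative privatizer on $\mathbb R$ has loss at most $CL^*$.*

The multiplicative form and the exact use of the budget, which KGY assume, are conclusions in (b).

**Proposition 1.** *With $\kappa=2\pi^2/\mu^2$,*
$$L^*=\frac{\Delta^2}{2\mu^2}-\sum_{k\ge1}(-1)^{k+1}\frac{e^{-k^2\kappa}}{k\sinh(k\kappa)}\Big(1-\cos\frac{2\pi k\Delta}{\mu^2}\Big).$$
*The ratio $L^*/(\sigma^2/2)$ is at least $1-10^{-15}$ for $\mu\le1$, and at least $0.9989$ for $\mu\le2$. For fixed $\Delta$ and $\mu\to\infty$,*
$$L^*\sim2\sqrt{2\pi}\,\{\cosh(\Delta/2)-1\}\,\frac{e^{-\mu^2/8}}{\mu}.$$

Under strong privacy, therefore, no mechanism improves materially on the Gaussian. Under weak privacy, Theorem 1(c) gives an optimal loss of order $e^{-\mu^2/8}/\mu$, whereas the Gaussian loss has order $\mu^{-2}$.

**Remark 1.** Some restriction on the parameters is needed in (b). For fixed $\Delta$ and large $\mu$, the map $M^*$ violates (P) at distance $\Delta/2$; see Appendix A.3.

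### 3.2 Optimality and Power of Gaussian Noise

Let $\mathcal C$ be the set of symmetric log-concave $Y$ that are $\mu$-close to $Y+t$ for all $|t|\le\Delta$. By (F2), this is the class in the open question of KGY.

Fix $\alpha\in(0,1)$. Let $z^*$ solve $\phi(z^*)/\Phi(z^*)=\sigma$, and put
$$z_0=\max\{z^*,\Phi^{-1}(\alpha)\},\qquad x_0=\log\{\Phi(z_0)/\alpha\}-\sigma z_0.$$
The sharply calibrated Gaussian test of KGY (their Theorem 3) rejects when $\log E+\sigma Z\ge x_0$. Given $\log E=x$, its rejection probability is $\pi_0(x)=\Phi((x-x_0)/\sigma)$.

**Theorem 2.**

*(a) The Gaussian mechanism minimizes the loss among all privatizers on $\mathbb R$ if and only if $\Delta/\mu^2$ is an integer.*

*(b) It minimizes the loss within $\mathcal C$ if and only if $2\Delta/\mu^2$ is an integer.*

*(c) Suppose $2z_0/\mu\notin\{0,-1,-2,\dots\}$, which holds whenever $\Delta/\mu<\sqrt{2/\pi}$. Then there are $Y\in\mathcal C$ and $c>0$ such that the test $M_Y(\log E)\ge c$ has level $\alpha$ for every $e$-value $E$. Its rejection probability is at least $\pi_0(x)$ for every $x$, and strictly larger on an interval.*

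The test in (c) is at least as powerful as the calibrated Gaussian test under every alternative. It is strictly more powerful whenever $\log E$ has full support.

### 3.3 Optimality for a Fixed Testing Problem

Let $P_0\ne P_1$ be mutually absolutely continuous, with $\ell=\log(dP_1/dP_0)$ bounded. Let $\Gamma$ be the support of the law of $\ell$, and let $\Delta=\max\Gamma-\min\Gamma$. Define
$$V_n=\sup\{\mathbb E_{P_1^n}\log M:\ M\ge0\text{ is a $\mu$-GDP mechanism on $n$ records},\ \mathbb E_{P_0^n}M\le1\},$$
$$L_\Gamma=\inf\{L(Y):\ Y+s\text{ and }Y+t\text{ are $\mu$-close for all }s,t\in\Gamma\}.$$

**Theorem 3.** *For every $\mu>0$, as $n\to\infty$,*
$$V_n=n\,\mathrm{KL}(P_1\|P_0)-L_\Gamma+o(1),\qquad L^*\le L_\Gamma\le CL^*.$$
*If $(\Delta,\mu)$ is regular or $\Gamma$ has two points, then $L_\Gamma=L^*$, and applying $M^*$ to the log-likelihood ratio is optimal up to $o(1)$.*

In particular, for $\mu\le2$ the limiting cost of privacy depends on the hypotheses only through $\Delta$.

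## 4 Discussion

The exact optimum is now known for lattice inputs at all parameters, and for real inputs at regular parameters. For real inputs at the other parameters, all of which have $\mu>2$, we determine it only up to a universal factor. Remark 1 shows that shifts smaller than $\Delta$ can matter there. We also leave open whether the calibrated Gaussian test can be dominated within $\mathcal C$ in the cases excluded from Theorem 2(c).

## Appendix A: Technical Proofs

### A.1 Auxiliary Results

Put $\Psi(z)=z^2/2+\log\theta(z)$ and $v=\Psi''$, so that $q(z)=\Psi(z)-\Psi(z-\sigma)$. Jacobi's triple product identity gives
$$e^{\Psi(z)}\propto\sum_{k\in\mathbb Z} e^{k\mu z-k^2\mu^2/2}\propto\prod_{n\ge1}\big(1+e^{\mu z-(n-1/2)\mu^2}\big)\big(1+e^{-\mu z-(n-1/2)\mu^2}\big).$$
Let $V$ have the logistic density $l(y)=e^y/(1+e^y)^2$, whose characteristic function is $\pi t/\sinh(\pi t)$. Set
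$$b_n=(n+\tfrac12)\mu,\qquad\omega=2\pi/\mu,\qquad\kappa=\omega^2/2,\qquad a_k=2k\kappa/\sinh(k\kappa).$$
Differentiating the logarithm of the product twice, and then computing Fourier coefficients, yields
$$v(s)=\mu^2\sum_{n\in\mathbb Z}l(\mu(s-b_n))=1+\sum_{k\ge1}(-1)^ka_k\cos(k\omega s).\tag{1}$$
Thus $v$ is positive and $\mu$-periodic, with mean one. Consequently,
$$q'(z)=\int_{z-\sigma}^zv>0,\qquad q(z+\mu)=q(z)+\Delta,\qquad q(\sigma-z)=-q(z).\tag{2}$$
Since $e^{q(z)}\phi(z)=\phi(z-\sigma)\theta(z)/\theta(z-\sigma)$, we also have
$$\sum_{k\in\mathbb Z}\big(e^{q(z+k\mu)}-1\big)\phi(z+k\mu)=0.\tag{3}$$
Hence $\mathbb Ee^{q(Z)}=1$ and $L^*=\mathbb E\rho(q(Z))$. Taylor's formula and the oddness of $\Psi'$ give
$$L^*=\mathbb E[\Psi(Z-\sigma)-\Psi(Z)]=\int_0^\sigma(\sigma-s)\,\mathbb Ev(Z-s)\,ds.\tag{4}$$

For a real random variable $U$, let $Q_U(z)=\inf\{y:\mathbb P(U\le y)\ge\Phi(z)\}$, so that $Q_U(Z)$ has the law of $U$. If $U,U'$ are $\mu$-close, then
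$$Q_{U'}(z)\le Q_U(z+\mu).\tag{5}$$
Indeed, at $y=Q_U(z+\mu)$ we have $\mathbb P(U'>y)\le g(\Phi(-z-\mu))=\Phi(-z)$.

The lower bound rests on the weight
$$w(z)=\sum_{k\ge1}\big(e^{q(z+k\mu)}-1\big)\phi(z+k\mu)=\sum_{k\le0}\big(1-e^{q(z+k\mu)}\big)\phi(z+k\mu),$$
where the sums agree by (3). If $q(z)\ge0$, every term of the first sum is nonnegative. Otherwise every term of the second is. So $w\ge0$.

The second sum gives $w(z)=O(\phi(z))$ for $z\le0$. The first gives $w(z)=O(e^{-z^2/4})$ for $z\ge0$. For nondecreasing $S:\mathbb R\to\mathbb R$, define
$$J(S)=\mathbb E\rho(S(Z)),\qquad A(S)=\int w\,(S-q),\qquad B(S)=\int e^q\rho(S-q)\,\phi\ \ge0.$$

**Lemma 1.** *Fix $c<\infty$, and consider nondecreasing functions $S$ with $J(S)\le c$.*

*(i) $A$ is bounded on this class.*

*(ii) If $S,\tilde S$ are in the class and $\tilde S(z)+\Delta\le S(z+\mu)$ for all $z$, then*
$$J(S)\ge L^*+A(\tilde S)-A(S)+B(S).$$

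*(iii) If $J(S_n)\le L^*$ and $B(S_n)\to0$, then $A(S_n)\to0$.*

*Proof.* (i) Since $\rho(y)\ge\max\{|y|,e^y/2\}-1$, we have $\mathbb E|S(Z)|\le c+1$ and $\mathbb Ee^{S(Z)}\le2c+2$. Monotonicity then gives
$$-2c-2\le S(z)\le\log\frac{2c+2}{\Phi(-z)}=O(1+z^2),\qquad z\ge0.\tag{6}$$
Apply the bounds on $w$, using the bound on $\mathbb E|S(Z)|$ for $z\le0$ and (6) for $z\ge0$.

(ii) We have the identities
$$\rho(S)=\rho(q)+(e^q-1)(S-q)+e^q\rho(S-q),\qquad(e^{q(z)}-1)\phi(z)=w(z-\mu)-w(z).$$
The estimates in (i) make all the resulting integrals absolutely convergent. Therefore
$$J(S)=L^*+\int w(z)\,(S-q)(z+\mu)\,dz-A(S)+B(S).$$
By (2), $(S-q)(z+\mu)\ge(\tilde S-q)(z)$. The claim follows because $w\ge0$.

(iii) The condition $B(S_n)\to0$ forces $S_n(Z)\to q(Z)$ in probability. Since $J(S_n)\le J(q)$, Scheffé's lemma gives $\rho(S_n(Z))\to\rho(q(Z))$ in $L^1$. So $S_n(Z)$ is uniformly integrable and converges to $q(Z)$ in $L^1$. This handles the part of $A(S_n)$ over $z\le0$. On $z\ge0$, use (6) and dominated convergence. ∎

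The recurrence in the next lemma is that of Awan and Vadhan (2023). Monotonicity in the shift for unimodal noise is a familiar idea; compare Lemma 4.2 of Wei et al. (2026).

**Lemma 2.** *Let $Q\in C^2$ satisfy $Q'>0$ and $Q(z+\mu)=Q(z)+\Delta$, and put $Y=Q(Z)$. Then $Y$ and $Y+\Delta$ have trade-off function $G_\mu$. Suppose also that*
$$N_Q(z)=z+Q''(z)/Q'(z)$$
*is nonpositive to the left of some point and nonnegative to its right. Then $Y$ and $Y+t$ are $\mu$-close for all $|t|\le\Delta$. The sign condition holds if $(\log Q')''\ge-1$.*

*Proof.* The first claim holds because $Y+\Delta=Q(Z+\mu)$ and $Q$ is a bijection.

The density $p$ of $Y$ satisfies $\frac{d}{dz}\log p(Q(z))=-N_Q(z)$, so it is unimodal. Let $0<t\le\Delta$. If $p(y)>p(y+t)$, unimodality gives $p(y+\Delta)\le p(y+t)$. Hence, for $\epsilon\ge0$,
$$\big(p(y)-e^\epsilon p(y+t)\big)_+\le\big(p(y)-e^\epsilon p(y+\Delta)\big)_+.$$
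The same holds with $-t$ and $-\Delta$. Integrate and apply (F1).

Finally, $(\log Q')''\ge-1$ makes $N_Q$ nondecreasing, and $N_Q(\pm\infty)=\pm\infty$. ∎

For a mixture $f=\int f_u\,\nu(du)$ of positive smooth functions, the Cauchy–Schwarz inequality gives
$$f\,(\log f)''\ge\int f_u\,(\log f_u)''\,\nu(du).\tag{7}$$

### A.2 Proof of Theorem 1

**Part (a).** Put $m(x)=\mathbb EM(x)$. For $x_1<0<x_2$, apply (V) to the law on $\{x_1,x_2\}$ with $\mathbb Ee^X=1$. This gives
$$\frac{m(x_2)-1}{e^{x_2}-1}\le\frac{1-m(x_1)}{1-e^{x_1}}.$$
Let $\lambda$ be the infimum of the right side over $x_1<0$. Letting $x_1\to-\infty$ and $x_2\to\infty$ shows that $0\le\lambda\le1$. Also $m(0)\le1$ if $0\in\mathcal X$. Thus $m(x)\le1-\lambda+\lambda e^x$ on $\mathcal X$.

We may assume $R(M)<\infty$, so that $M(x)>0$ almost surely. Put $S_x=Q_{\log M(x)}-x$. Then
$$R(M)\ge-\mathbb ES_x(Z)=J(S_x)+1-e^{-x}m(x)\ge J(S_x)+(1-\lambda)(1-e^{-x}).\tag{8}$$
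In particular, $J(S_x)\le R(M)$ for $x\ge0$. By (P) and (5), $S_{x+\Delta}(z)+\Delta\le S_x(z+\mu)$.

Fix $x\ge0$, insert Lemma 1(ii) into (8), and average over $x,x+\Delta,\dots,x+n\Delta$. The $A$ terms telescope and are bounded. Letting $n\to\infty$ gives
$$R(M)\ge L^*+1-\lambda\ge L^*.$$

For uniqueness we use a discrete analogue of the admissibility argument of Hodges and Lehmann (1951). If $R(M)=L^*$, then $\lambda=1$, so (8) gives $J(S_x)\le L^*$ for all $x\in\mathcal X$. Fix $x$ and write $S_n$ for $S_{x+n\Delta}$, $n\in\mathbb Z$. Lemma 1(ii) gives
$$B(S_n)\le A(S_n)-A(S_{n+1}).$$
By Lemma 1(i), $\sum_nB(S_n)<\infty$. By Lemma 1(iii), $A(S_n)\to0$ as $n\to\pm\infty$. Summing again gives $\sum_nB(S_n)=0$. Hence $S_x=q$ almost everywhere.

**Part (b).** Validity and the value of the loss follow from $\mathbb Ee^{q(Z)}=1$. Lemma 2 and (2) give the trade-off function at distance $\Delta$, which settles the lattice case. On $\mathbb R$, if $\Delta/\mu^2$ is an integer, then $M^*$ is the Gaussian mechanism. In the other two cases we verify the sign condition of Lemma 2.

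*Case $\Delta\ge\mu^4/2$.* Write $\sigma=k\mu+s$, where $k$ is an integer and $0<s<\mu$. Then $q'=k\mu+f$ with $f(z)=\int_{z-s}^zv\le\mu$. By (1), $f$ is a mixture of translates of $l(\mu\,\cdot)$. Since $(\log l)''=-2l\ge-1/2$, inequality (7) gives
$$(\log q')''\ge-\frac{\mu^2}2\cdot\frac f{k\mu+f}\ge-\frac{\mu^2}{2(k+1)}\ge-1.$$
The last step uses $k+1\ge\Delta/\mu^2\ge\mu^2/2$.

*Case $\mu\le2$.* Put $h=q'/\sigma$, $u=\omega z$ and $\tau=\omega\sigma$. Let $\bar c$ and $\bar s$ be the averages of cosine and sine over $[u-\tau,u]$. By (1) and (2),
$$h\ge1-\sum_{k\ge1}a_k,\qquad\omega h'=\omega^2a_1\bar s+e_1,\qquad h''=\omega^2a_1\bar c+e_2,$$
where $|e_j|\le\omega^2\sum_{k\ge2}k^ja_k$.

Both $a_k$ and $\omega^2a_k$ decrease in $\kappa$ for $\kappa\ge\pi^2/2$, so they are largest at $\mu=2$. There $a_1<0.142$, $a_2<0.00205$, $a_3<0.000023$, and $a_{k+1}<a_k/100$ for $k\ge3$. It follows that
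$$h\ge0.855,\qquad\omega^2a_1\le1.402,\qquad|e_1|\le0.042,\qquad|e_2|\le0.084.$$

Let $z$ be a zero of $N_q=z+h'/h$. Then $uh=-\omega h'$, so $|u|\le1.69$. As $\omega\ge\pi$, we get $z^2\le0.29$. We claim that $\bar c\ge-0.32$.

- Suppose $u\ge0$. Cosine is at least $-0.12$ on $[0,u]$, and its average over any $[-y,0]$ is $\sin y/y\ge-0.22$. So $\bar c\ge-0.22$.
- Suppose $u=-t<0$. Then $\bar s=\{\cos(t+\tau)-\cos t\}/\tau$. If $\bar s>0$, then $\tau>2\pi-2t>2.9$. In all cases, therefore, $\bar s\le t^2/5.8\le0.292t$. Thus $0.855t\le\omega h'\le0.41t+0.042$, which gives $t\le0.1$. Hence $\bar c\ge\sin\tau/\tau-t\ge-0.32$.

At every zero of $N_q$, we conclude that
$$hN_q'=(1-z^2)h+h''\ge0.71\cdot0.855-1.402\cdot0.32-0.084>0.$$
Since $N_q(\pm\infty)=\pm\infty$, there is exactly one zero, and Lemma 2 applies.

**Part (c).** By (b), we may assume $\mu>2$. In this part $c$ and $C$ denote positive universal constants that may change from line to line. We construct $Q$ satisfying Lemma 2 and use the privatizer $M_{Q(Z)}$.

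*Case $\sigma\le\mu/2$.* Set
$$d=\mu/2-\sigma,\qquad\beta=(\mu-\sigma)/2,\qquad\delta=\min\{1,\Delta\},\qquad I=[-d,\mu/2].$$
Let $q_0$ be the continuous function that vanishes on $I$, has slope $\mu$ on each $[b_n,b_n+\sigma]$, and has slope zero elsewhere. Then $q(z)=\mathbb Eq_0(z-V/\mu)$, because the derivatives agree by (1) and (2), and both sides vanish at $\sigma/2$.

Define $Q(z)=\mathbb Eq_0(z-W)$, where $W$ has density $\frac\beta2e^{-\beta|s|}$. Then $Q\in C^2$ and
$$Q(z+\mu)=Q(z)+\Delta,\qquad0<Q'<\mu,\qquad|Q''|\le\beta Q',\qquad Q-Q''/\beta^2=q_0.$$

We first check the sign condition. The function $Q-q_0$ is odd about $\sigma/2$ and about $-\beta$. The differential equation therefore gives
$$Q=K_1\sinh\{\beta(z-\sigma/2)\}\ \text{ on }I,\qquad Q=q_0-K_2\sinh\{\beta(z+\beta)\}\ \text{ on }[-\mu/2,-d],$$
with $K_1,K_2>0$ because $0<Q'<\mu$. Thus $N_Q$ is increasing on $I$ and nonpositive on $[-\beta,-d]$. The bound $|Q''|\le\beta Q'$ makes it nonpositive below $-\beta$ and nonnegative above $\mu/2$. Lemma 2 applies.

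We now bound the loss. Since $|q_0(z-s)-q_0(z)|\le\min\{\mu|s|,\Delta(1+|s|/\mu)\}$ and $\beta\ge\mu/4$,
$$|Q-q_0|+|q-q_0|\le C\delta.\tag{9}$$
The interval $[\mu/2-1/\mu,\mu/2]$ lies to the right of $\sigma/2$, and on it (1) gives $q'\ge\mu\delta\,l(2)$. By (2), it follows that
$$|q|\ge c\delta\quad\text{and}\quad\rho(q)\ge c\delta^2\qquad\text{outside }I.\tag{10}$$
For $s$ in a fixed bounded interval, $\rho(y+s)\le C\{\rho(y)+s^2\}$ for all $y$. So (9) and (10) give $\rho(Q)\le C\rho(q)$ outside $I$.

On $I$, the hyperbolic sine formula and (9) give $|Q(z)|\le C\delta e^{-\beta\,\mathrm{dist}(z,\partial I)}$. Reflection about $\sigma/2$ maps the right half of $I$ to the left half and increases $\phi$. Using $\phi(-d+s)\le\phi(d)e^{ds}$ and $2\beta-d=\mu/2$, we obtain
$$\mathbb E[\rho(Q(Z));Z\in I]\le C\delta^2\phi(d)\int_0^\infty e^{-\mu s/2}\,ds\le C\delta^2\phi(d)/\mu.$$
On the other hand, (10) and Mills' bound $\Phi(-d)\ge\phi(d)/(1+d)$ give $L^*\ge c\delta^2\phi(d)/\mu$. Hence $L(Q(Z))\le\mathbb E\rho(Q(Z))\le CL^*$.

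*Case $\sigma>\mu/2$.* Take $Q(z)=\mathbb Eq(z-Z)$. Then $Q'$ is a mixture of translates of $\phi$, so (7) gives $(\log Q')''\ge-1$, and Lemma 2 applies.

With $k=\lfloor\sigma/\mu\rfloor$, we have $k\mu\le q'\le(k+1)\mu$. Thus $q$ is a linear function plus a $(\mu/2)$-Lipschitz function. It follows that $|Q-q|\le\mu/2$ and $L(Q(Z))\le L^*+\mu$.

It remains to show $L^*\ge c\mu$. By (4), $L^*$ increases with $\sigma$, so it suffices to take $\sigma=\mu/2$. Then $\delta=1$ and $q_0(-1)=-\mu$. By (9) and (10), $q(-1)\le-\max\{c,\mu-C\}$. Hence $\rho(q)\ge c\mu$ on $(-\infty,-1]$, which proves the claim. ∎

### A.3 Proof of Proposition 1 and Remark 1

Insert the Fourier series (1) into (4), using $\mathbb E\cos\{k\omega(Z-s)\}=e^{-k^2\kappa}\cos(k\omega s)$. This gives the stated series, and also
$$1-\frac{L^*}{\sigma^2/2}\le\sum_{k\ge1}a_ke^{-k^2\kappa}.$$
The right side increases with $\mu$. It is below $6\times10^{-16}$ at $\mu=1$ and below $0.0011$ at $\mu=2$.

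The logistic form of (1) gives instead
$$L^*=\frac1\mu\int_0^\Delta(\Delta-a)\sum_n\mathbb E\phi\Big(b_n+\frac{a+V}\mu\Big)\,da.$$
Fix $\Delta$ and let $\mu\to\infty$. Since $\mathbb Ee^{\pm V/2}=\pi/2$, dominated convergence shows that the two terms with $b_n=\pm\mu/2$ contribute
$$(1+o(1))\,\frac{\pi\phi(\mu/2)}\mu\int_0^\Delta(\Delta-a)\cosh(a/2)\,da.$$
The integral equals $4\{\cosh(\Delta/2)-1\}$. Since $l(y)\le e^{-|y|}$, we have $\mathbb E\phi(b+V/\mu)\le\mu e^{\mu^2/2-\mu|b|}$. So the other terms contribute $O(e^{-\mu^2})$. This proves the proposition.

For Remark 1, again fix $\Delta$ and let $\mu\to\infty$. By (1) and (2), the interval $T=q([-1,1])$ contains $0$ and has length $O(\mu e^{\mu-\mu^2/2})$. On $[\mu/2,\mu/2+\sigma]$ we have $q'\ge\mu\Delta\,l(\Delta)$, and $q$ maps the midpoint to $\Delta/2$. So the density of $q(Z)$ is $O(e^{-\mu^2/8}/\mu)$ on a fixed neighborhood of $\Delta/2$. For large $\mu$,
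$$\mathbb P(q(Z)\in T+\Delta/2)=O(e^{\mu-5\mu^2/8})<\Phi(-\mu).$$
But $\mathbb P(q(Z)+\Delta/2\in T+\Delta/2)>1/2=g(\Phi(-\mu))$. Hence $q(Z)$ and $q(Z)+\Delta/2$ are not $\mu$-close. ∎

### A.4 Proof of Theorem 2

For bounded $r$, let $Q_\eta(z)=\sigma z+\eta r(z)$. Exponential tilting gives
$$\frac d{d\eta}L(Q_\eta(Z))\Big|_{\eta=0}=\mathbb Er(Z+\sigma)-\mathbb Er(Z).\tag{11}$$

**Part (a).** If $\Delta/\mu^2$ is an integer, apply Theorem 1. Otherwise take $r(z)=\cos\omega z$. Lemma 2 applies to $Q_\eta$ for small $\eta>0$, and (11) equals $e^{-\kappa}(\cos\omega\sigma-1)<0$.

**Perturbations within $\mathcal C$.** Call a smooth odd function $r$ *admissible* if $|r|\le1$, $r'$ has compact support, and $r(z+\mu)\ge r(z)$ for all $z$. We claim that $Y=Q_\eta(Z)$ then lies in $\mathcal C$ for all small $\eta>0$.

The variable $Y$ is symmetric. At $Q_\eta(z)$, the derivative of its log-density is $-(z+Q_\eta''/Q_\eta')/Q_\eta'$. The $z$-derivative of this expression is $-1/\sigma+O(\eta)$ uniformly in $z$, so $Y$ is log-concave. For $0<t\le\Delta$ we have $Q_\eta(z)-t\ge Q_\eta(z-\mu)$, so (F2) gives privacy. This proves the claim.

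Let $p$ be smooth, odd and $\mu$-periodic with $|p|\le1$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $K>0$, put
$$r_K(z)=p(z)+\chi(z-K)\{1-p(z)\}-\chi(-z-K)\{1+p(z)\}.$$
This function is admissible, since none of its three terms decreases under $z\mapsto z+\mu$ and it equals $\pm1$ for $\pm z\ge K+1$. It agrees with $p$ on $[-K,K]$.

**Part (b).** Suppose $2\Delta/\mu^2$ is not an integer, and take $p(z)=\pm\sin\omega z$. As $K\to\infty$, the derivative (11) for $r_K$ tends to $\pm e^{-\kappa}\sin\omega\sigma\ne0$. A suitable sign, a large $K$ and a small $\eta$ give a member of $\mathcal C$ with loss below $\sigma^2/2$.

Conversely, suppose $2\sigma\in\mu\mathbb Z$, and let $Y\in\mathcal C$ be centered with finite loss. The function $r(z)=Q_Y(z)-\sigma z$ is odd. It satisfies $r(z+\mu)\ge r(z)$ by (5), and it grows at most quadratically by (6). Jensen's inequality and oddness give
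$$L(Y)=\frac{\sigma^2}2+\log\mathbb Ee^{r(Z+\sigma)}\ge\frac{\sigma^2}2+\frac12\mathbb E[r(Z+\sigma)-r(Z-\sigma)]\ge\frac{\sigma^2}2.$$

**Part (c).** There is an admissible $r$ with $r(z_0)=1$. If $z_0>0$, take $r$ nondecreasing and equal to $1$ on $[z_0,\infty)$. This covers $\sigma<\sqrt{2/\pi}$, because $\phi/\Phi$ is decreasing and equals $\sqrt{2/\pi}$ at zero. If $z_0\le0$, the hypothesis says that $z_0$ and $-z_0$ differ modulo $\mu$. Choose $p$ with $p(z_0)=1$, and take $r=r_K$ with $K>|z_0|$.

Let $Y=Q_\eta(Z)$, and reject when $\log E+Y\ge x_0-\eta$. Given $\log E=x$, symmetry shows that the rejection probability is $\pi(x)=\Phi(z)$, where $z$ solves
$$x=x_0+\sigma z-\eta\{1-r(z)\}.$$
Thus $\pi\ge\pi_0$, with strict inequality wherever $r(z)<1$, for instance near $z=0$.

It remains to check the level. Put $\gamma=\phi(z_0)/\sigma$ and
$$H(z)=\Phi(z_0)+\gamma\{e^{\sigma(z-z_0)}-1\}-\Phi(z).$$
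Mills' inequality gives $z_0+\sigma\ge z^*+\phi(z^*)/\Phi(z^*)>0$. Since $z_0\ge z^*$, we have $H(-\infty)=\Phi(z_0)-\gamma\ge0$. Moreover, $H(z_0)=0$, and $H'$ has the sign of $(z-z_0)(z+z_0+2\sigma)$. Hence $H>0$ away from $z_0$.

We also have $H''(z_0)=\phi(z_0)(z_0+\sigma)>0$, and $H(z)e^{-\sigma z}$ stays bounded away from zero as $|z|\to\infty$. The function $1-r$ is bounded and is $O((z-z_0)^2)$ near $z_0$. For small $\eta$, therefore,
$$H(z)\ge\eta\gamma e^{\sigma(z-z_0)}\{1-r(z)\}\quad\text{for all }z.$$
Using $1-y\le e^{-y}$ and the definition of $x_0$, we obtain
$$\pi(x)\le\Phi(z_0)+\gamma\Big\{\frac{\alpha e^x}{\Phi(z_0)}-1\Big\}.$$
The right side is increasing and affine in $e^x$. It equals $\alpha$ at $e^x=1$, because either $\gamma=\Phi(z_0)$ or $\Phi(z_0)=\alpha$. Taking null expectations shows that the test has level $\alpha$. ∎

### A.5 Proof of Theorem 3

Choose a version of $\ell$ with values in $\Gamma$, and let $\Lambda(X)=\sum_{i\le n}\ell(X_i)$. Write $d_n=n\,\mathrm{KL}(P_1\|P_0)-V_n$. For any $Y$ in the definition of $L_\Gamma$, the release $M_Y(\Lambda)$ is a $\mu$-GDP $e$-value. Hence $d_n\le L_\Gamma\le\sigma^2/2$.

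For the converse, take $M_n$ within $1/n$ of the supremum $V_n$. Set $Y_n=\log M_n(X)-\Lambda(X)$ with $X\sim P_1^n$. Then $\mathbb Ee^{Y_n}=\mathbb E_{P_0^n}M_n\le1$, so
$$\mathbb E\rho(Y_n)\le-\mathbb EY_n\le d_n+1/n.$$
The sequence $(Y_n)$ is therefore tight. Pass to a subsequence along which $d_n$ tends to its lower limit and $Y_n$ converges in law to some $Y$. By Fatou's lemma,
$$L(Y)\le\mathbb E\rho(Y)\le\liminf_n d_n.$$
To conclude that $d_n\to L_\Gamma$, it suffices to show that $Y+s$ and $Y+t$ are $\mu$-close for all $s,t\in\Gamma$.

Fix $\eta>0$, and let $D_s=\{|\ell-s|\le\eta\}$, which has positive probability. Draw $X\sim P_1^n$ and an independent uniform index $j$. Form $X^s$ and $X^t$ by replacing $X_j$ with draws from $P_1(\cdot\mid D_s)$ and $P_1(\cdot\mid D_t)$, respectively. These two datasets differ in at most one record.

The density of $X^s$ with respect to $P_1^n$ is $n^{-1}\sum_i\mathbf 1\{X_i\in D_s\}/P_1(D_s)$. It has mean one and variance $O(1/n)$. So the law of $X^s$ is within $o(1)$ of $P_1^n$ in total variation, and likewise for $X^t$.

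Let $\Lambda_0=\sum_{i\ne j}\ell(X_i)$, and let $f:\mathbb R\to[0,1]$ be Lipschitz. Apply privacy conditionally on $(j,X^s,X^t)$, and then use the concavity of $g$:
$$\mathbb Ef\big(\log M_n(X^t)-\Lambda_0\big)\le g\Big(\mathbb Ef\big(\log M_n(X^s)-\Lambda_0\big)\Big).$$
Since $|\Lambda(X^s)-\Lambda_0-s|\le\eta$, the inner expectation on the right is $\mathbb Ef(Y_n+s)+O(\eta)+o(1)$. The left side satisfies the same estimate with $t$ in place of $s$. Letting $n\to\infty$ and then $\eta\to0$ gives
$$\mathbb Ef(Y+t)\le g(\mathbb Ef(Y+s)).$$
This extends to every measurable $f$ with values in $[0,1]$, by approximation in $L^1$ of the sum of the two laws. Hence $d_n\to L_\Gamma$.

Any $Y$ in the definition of $L_\Gamma$ defines a privatizer on $\Delta\mathbb Z$, so Theorem 1(a) gives $L_\Gamma\ge L^*$. Theorem 1(c) gives $L_\Gamma\le CL^*$, and Theorem 1(b) gives the cases of equality. ∎
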